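\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fm}{f^{(m)}}
\newcommand{\fest}{\widehat f^{(m)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact rates for the needlet estimation of partial derivatives of a possibly rough and unbounded density on the $d$-torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
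We study the estimation, under $L^p$-loss, of a partial derivative of a density on the $d$-torus. Durastanti and Turchi found the minimax rate up to logarithmic factors when the density is bounded and has Besov regularity in every direction. Here regularity is required only of the derivative being estimated, or of a family of derivatives containing it. The density is only assumed to lie in a ball of $L^u$, $1\le u\le\infty$, which is no restriction when $u=1$. For finite $u$ the null space of the derivatives changes the exponent of the sparse zone and creates a third zone between the regular and the sparse ones. One needlet estimator attains the minimax rate up to a constant, for all $1\le p\le\infty$ and without knowledge of the class. This includes the boundaries between the zones, apart from one boundary case with $u=1$, where a logarithmic gap remains. For bounded densities there is no exception, and the result covers every smoothness for which uniformly consistent estimation is possible.
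\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} Density derivatives, needlets, unbounded densities, rank thresholding, Besov spaces, adaptivity.
\item \textbf{AMS Classification:} 62G07, 62G20, 42C40.
\end{itemize}

\section{Introduction and background}

Partial derivatives of a density are the input of mean-shift clustering and of tests for modes \citep{FH,GPVW}. Often only some of them are needed, and these may be regular even when the density is not. Suppose, for instance, that angular data are contaminated by a component which is uniform in the first angle and sharply concentrated in the others. This component contributes nothing to the derivative in the first angle, but it does contribute to the noise. It is then natural to ask how well a derivative can be estimated when nothing is known beyond its own regularity.

Wavelet thresholding for densities goes back to \citet{DJKP96}, who identified the regular and sparse zones of the $L^p$-risk in this model. Wavelet estimators of derivatives were studied by \citet{PR} and \citet{LW}, and adaptive kernel estimators of partial derivatives by \citet{L16}. For directional data, the needlets of \citet{NPW} were applied to density estimation by \citet{BKMP}. The work closest to the present one is that of \citet{DT}. They consider a bounded density $f$ on $\Td$ in a ball of $\cB^{s+|m|}_{r,q}$, with $s>d/r$. For $p<\infty$ their main theorem bounds the risk $(\Ex\|\cdot\|_p^p)^{1/p}$ of a needlet estimator of $\fm=D^mf$ by a multiple of
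\begin{equation}\label{eq:DT}
(\log n)\Big(\frac{\log n}{n}\Big)^{\alpha},\qquad
\alpha=\min\Big\{\frac{s}{2(s+|m|)+d},\ \frac{s-d(1/r-1/p)}{2(s+|m|)+d-2d/r}\Big\},
\end{equation}
and their lower bound is of order $n^{-\alpha}$.

In related problems, logarithmic losses have been removed over parts of the parameter range by \citet{KPT} for densities, and by \citet{J97}, \citet{L15} and \citet{LMR} for Gaussian or sub-Gaussian noise. \citet{GL} treat bounded densities of arbitrarily low smoothness, with logarithmic gaps outside one part of the sparse zone. Unbounded densities are considered by \citet{Birge} under $L^2$-loss and by \citet{Sart} under $L^1$-loss, and the role of $\|f\|_{p/2}$ in the $L^p$-risk was already seen by \citet{BH}. In all these papers the unknown function has some smoothness in every direction.

We improve the theorem of Durastanti and Turchi in two ways. First, we weaken the hypotheses to a Besov bound on $\fm$ and a bound on $\|f\|_u$. If $d\ge2$ and $u<\infty$, the exponent in \eqref{eq:DT} remains correct only up to an explicit value of $p$. Beyond it there is a zone which, to our knowledge, is new. We call it the \emph{filament zone}, because its least favorable densities concentrate near subtori. The sparse zone comes next, with a modified exponent. More generally, any family of derivatives of order $|m|$ containing $\fm$ may be assumed regular, and the family enters the rate through a single integer. Second, we find the exact power of the logarithm and attain it adaptively, with the one exception described in Remark \ref{rem:open}. For $u=\infty$ this closes the gap between \eqref{eq:DT} and the lower bound everywhere, and it removes the condition $s>d/r$.

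The variances of the empirical coefficients are now unknown, and within one level they can differ by a power of $n$. We therefore compare the $i$-th largest coefficient with the mean of the $i$ largest differences between two half-samples. The ingredients of this rule have precedents. Thresholds depending on the rank are familiar from false discovery rate control \citep{ABDJ}, thresholds based on estimated variances from \citet{JLL} and \citet{RRT}, and calibration by symmetrization from \citet{GN}. On the boundaries between zones we use a covering argument of the kind found in \citet{CDDD} and sum the levels in the manner of \citet{KP}. The idea of spreading a least favorable signal over many levels appears, for Gaussian noise, in \citet{DJKP97}.

Section \ref{sec:prelim} introduces the needlets and the classes of densities. Section \ref{sec:main} defines the estimator and states the results. Examples are given in Section \ref{sec:ex} and proofs in Section \ref{sec:proofs}.

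\section{Some preliminary results}\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$. Constants may depend on the fixed parameters of the problem, but not on the sample size, the level, the position or the density. A multi-index $m$ with $|m|\ge1$ is fixed throughout, and derivatives are taken in the sense of distributions.

\subsection{Rearrangements on the torus}

We take $\Td=\mathbb R^d/\mathbb Z^d$, which has volume one. For a function $x$ on $\Td$, let $x^*$ be the nonincreasing left-continuous rearrangement of $|x|$ on $(0,1]$, extended by zero, and let $x^{**}(v)=v^{-1}\int_0^vx^*$. We use the following facts \citep[Chapters 2 and 3]{BS}. The map $x\mapsto vx^{**}(v)$ is a norm, equal to $\inf\{\|x'\|_1+v\|x''\|_\infty:x=x'+x''\}$. For $1\le p\le\infty$,
\[
x^*(v)\le x^{**}(v)\le v^{-1/p}\|x\|_p,\qquad (x+y)^*(v)\le x^*(v/2)+y^*(v/2),
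\]
and $x^{**}\le y^{**}$ implies $\|x\|_p\le\|y\|_p$. For $p>1$, Hardy's inequality gives $\|x^{**}\|_p\lesssim\|x\|_p$. Norms of functions of $v$ are taken over $(0,1]$.

For $j\ge0$ and $k\in(\mathbb Z/2^{j+2}\mathbb Z)^d$, put $\xi_{j,k}=2^{-j-2}k$ and $Q_{j,k}=\xi_{j,k}+[0,2^{-j-2})^d$. There are $K_j=2^{(j+2)d}$ such cubes. \emph{A vector $(x_k)$ of level $j$ is identified with the step function $\sum_kx_k\one_{Q_{j,k}}$.} Thus $x^*(i/K_j)$ is the $i$-th largest of the $|x_k|$, and $x^{**}(i/K_j)$ is the mean of the $i$ largest. For a density $f$ we set
\[
f_j=\Big(K_j\int_{Q_{j,k}}f\Big)_k,\qquad h_j=(f_j^*)^{1/2}.
\]
The sequence $(f_j)$ is a martingale. In particular $\|f_j\|_u\le\|f\|_u$, and $\|f_j\|_\infty$ is nondecreasing in $j$.

\subsection{Toroidal needlets and derivatives}

Let $b$ be a smooth real window supported in $[1/2,2]$, with $\sum_{j\ge0}b^2(2^{-j}x)=1$ for $x\ge1$, and let
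\[
\Psi_j(x)=\sum_{\ell\in\mathbb Z^d}b(2^{-j}|\ell|)e^{2\pi \mathrm i\langle\ell,x\rangle}.
\]
This kernel is real and even. The needlets are $\psi_{j,k}=K_j^{-1/2}\Psi_j(\cdot-\xi_{j,k})$. We work with the needlet coefficients of $\fm$ multiplied by $K_j^{1/2}$, and with the corresponding synthesis operator:
\[
\theta_{j,k}=\Psi_j*\fm(\xi_{j,k})=\int D^m\Psi_j(\xi_{j,k}-x)f(x)\,dx,\qquad S_jx=K_j^{-1/2}\sum_kx_k\psi_{j,k}.
\]
Averaging over the points $\xi_{j,k}$ integrates exactly all frequencies with $|\ell|<2^{j+2}$. Hence $S_j\theta_j=\Psi_j*\Psi_j*\fm$. Since $\fm$ has mean zero, $\fm=\sum_jS_j\theta_j$ as distributions.

Let $\gamma_k=(1+|k|)^{-d-1}$, where $|k|$ is the periodic distance from $k$ to $0$, so that $\sum_k\gamma_k\lesssim1$. Poisson summation gives the localization bound
\begin{equation}\label{eq:loc}
|D^m\Psi_j(\xi_{j,k}-x)|\lesssim2^{j|m|}K_j\gamma_{k-k'}^2,\qquad x\in Q_{j,k'}.
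\end{equation}
It also holds with $0$ in place of $m$, and for any smooth window with compact support in $(0,\infty)$.

\begin{lemma}\label{lem:needlet}
Let $1\le p\le\infty$. Then $\|\theta_j\|_p\lesssim\|\Psi_j*\fm\|_p$. Moreover, for any finite family of vectors $x_j$ of level $j$, we have $\|\sum_jS_jx_j\|_p\lesssim\|\sum_jx_j^*\|_p$.
\end{lemma}

\subsection{Besov spaces and classes of densities}

For $s>0$ and $1\le r,q\le\infty$, the Besov norm of a distribution $g$ of mean zero is
\[
\|g\|_{\cB^s_{r,q}}=\big\|(2^{js}\|\Psi_j*g\|_r)_{j\ge0}\big\|_{\ell^q}.
\]
Let $\cM$ be a set of multi-indices of order $|m|$ which contains $m$. For $1\le u\le\infty$, $M>1$ and $R>0$, define
\[
\cF=\Big\{f\text{ density on }\Td:\ \|f\|_u\le M,\ \ \max_{m'\in\cM}\|D^{m'}f\|_{\cB^s_{r,q}}\le R\Big\}.
\]
The largest class has $\cM=\{m\}$ and $u=1$, and it constrains nothing but $\fm$. At the other extreme, let $u=\infty$ and let $\cM$ contain all multi-indices of order $|m|$. The maximum is then equivalent to $\|f-1\|_{\cB^{s+|m|}_{r,q}}$ \citep[Chapter 3]{ST}, and we recover the setting of \citet{DT}.

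Call a set $A\subset\{1,\dots,d\}$ \emph{free} if it contains the support of no $m'\in\cM$. Every function of the coordinates in a free set is annihilated by all the $D^{m'}$. Let $d_*\le d-1$ be the largest cardinality of a free set. We assume from now on that
\begin{equation}\label{eq:H}
\text{either}\quad u=\infty,\qquad\text{or}\quad u<\infty,\quad d_*\ge1\quad\text{and}\quad s>\frac{d-1}{r}-\frac{d_*}{u}.
\end{equation}
The last inequality is weaker than $s>d/r$. If $\cM=\{m\}$, then $d_*=d-1$, and the inequality holds for every $s>0$ when $u\le r$, in particular when $u=1$. We put
\[
\sigma=s+|m|,\qquad
(w_1,w_2)=\begin{cases}(d_*,\,d)&\text{if }u<\infty,\\ (0,\,\min\{d,r\sigma\})&\text{if }u=\infty.\end{cases}
\]
The next two lemmas limit the concentration of the density.

\begin{lemma}\label{lem:structure}
Let $f\in\cF$ and $M_j=2^{-jw_1/u}\|f_j\|_\infty$. Then $\sup_jM_j\lesssim1$. If $u>1$, then also $\|(M_j)_j\|_{\ell^u}\lesssim1$.
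\end{lemma}

If $d_*=0$ and $s>(d-1)/r$, the same proof shows that $\cF$ is bounded in $L^\infty$ whatever the value of $u$. That case, which includes $d=1$, therefore reduces to $u=\infty$.

\begin{lemma}\label{lem:weak}
Let $1\le u<\infty$ and $\beta\ne0$. If $u=1$, assume also that $\beta\notin[0,d]$. Then, for every density $f\in L^u$ and every $Y>0$,
\[
\sum_{j\ge0}2^{j\beta}\,\big|\{f_j^u>Y2^{j\beta}\}\big|\lesssim\|f\|_u^u/Y .
\]
\end{lemma}

\section{Rank thresholding via toroidal needlets}\label{sec:main}

\subsection{The construction of the estimator}

Let $X_1,\dots,X_n$ be independent with density $f$. We assume that $n\ge4$ is even, discarding one observation if necessary. Put
\[
t=\log n,\qquad J=\lfloor\log_2n\rfloor,\qquad\delta_j=\sqrt{K_j/n},\qquad\eps_j=2^{j|m|}\delta_j.
\]
For $j\le J$ we compute the empirical coefficients, their half-sample differences and the histogram:
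\begin{gather*}
\widehat\theta_{j,k}=\frac1n\sum_{l=1}^nD^m\Psi_j(\xi_{j,k}-X_l),\qquad
\widetilde z_{j,k}=\frac1n\sum_{l=1}^n(-1)^lD^m\Psi_j(\xi_{j,k}-X_l),\\
\widehat f_{j,k}=\frac{K_j}{n}\,\#\{l:X_l\in Q_{j,k}\}.
\end{gather*}
For $1\le i\le K_j$ and a constant $\kappa>0$, the \emph{threshold of rank $i$} is
\begin{equation}\label{eq:tau}
\tau_{j,i}=\kappa\bigg[\widetilde z_j^{\,**}(i/K_j)+\eps_j\Big(\frac{t\,\widehat f_j^{\,**}(i/K_j)}{i}\Big)^{1/2}+\frac{\eps_j\delta_jt}{i}\bigg].
\end{equation}
Note that $\tau_{j,i}$ is nonincreasing in $i$, while $i\tau_{j,i}$ is nondecreasing. Order the coefficients of level $j$ by decreasing modulus, breaking ties in a fixed way. Keep the coefficient of rank $i$ if its modulus exceeds $\tau_{j,i}$, and replace it by zero otherwise. Calling the resulting vector $\check\theta_j$, we define
\begin{equation}\label{eq:est}
\fest=\sum_{j=0}^JS_j\check\theta_j .
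\end{equation}
The construction does not involve $p,s,r,q,u,M,R$ or $\cM$.

\subsection{Some probabilistic results on the empirical coefficients}

The results of this subsection hold for every density. Let $z_j=\widehat\theta_j-\theta_j$. For $\rho\ge2$ and $0<v\le1$, define
\[
T_{j,\rho}(v)=\frac1v\int_0^vh_j+\Big(\frac1v\int_v^1h_j^\rho\Big)^{1/\rho}.
\]
This function is nonincreasing in $v$, and $T_{j,\rho}(v)\le2v^{-1/\rho}\|h_j\|_\rho$.

\begin{lemma}\label{lem:mean}
For $v=i/K_j$, and uniformly in $\rho\ge2$,
\[
\Ex z_j^{**}(v)\lesssim\eps_j\big(\sqrt\rho\,T_{j,\rho}(v)+\rho\,\delta_j\big).
\]
\end{lemma}

\begin{lemma}\label{lem:event}
For every $\mu>0$ there is $\kappa_0=\kappa_0(\mu,d,m,b)$ with the following property. If $\kappa\ge\kappa_0$, then with probability at least $1-Cn^{-\mu}$, for all $j\le J$ and all $v=i/K_j$,
\[
4z_j^*(v)\le\tau_{j,i}\lesssim\Ex z_j^{**}(v)+\eps_j\Big(\frac{tf_j^{**}(v)}{i}\Big)^{1/2}+\frac{\eps_j\delta_jt}{\sqrt i}.
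\]
\end{lemma}

These lemmas lead to an oracle-type inequality. For $v\ge1/K_j$ let
\[
\Gamma_j'(v)=\inf_{\rho\ge2}\sqrt\rho\,T_{j,\rho}(v),\qquad\Gamma_j''(v)=\big(tf_j^{**}(v)\big)^{1/2}(K_jv)^{-1/4}.
\]
For smaller $v$, give both functions their values at $1/K_j$. Put $\Gamma_j=\Gamma_j'+\Gamma_j''$ and
\[
e_j=\min\{\theta_j^*,\eps_j\Gamma_j\}.
\]

\begin{proposition}\label{prop:oracle}
Let $1\le\nu<\infty$, and let $\kappa\ge\kappa_0$ with $\mu=\nu(|m|+d+1)$. For every density $f$ and every $1\le p\le\infty$,
\[
\Big(\Ex\Big\|\fest-\sum_{j\le J}S_j\theta_j\Big\|_p^\nu\Big)^{1/\nu}\lesssim\Big\|\sum_{j\le J}e_j\Big\|_p+\frac1n .
\]
\end{proposition}

\subsection{The main results}

The rate is determined by perturbations of scale $2^{-j}$ which occupy a volume $2^{-jw}$. For $0\le w\le w_2$ define
\[
N(w)=s-w\Big(\frac1r-\frac1p\Big),\qquad P(w)=\sigma-\frac wr+\frac{w\wedge w_1}{u},\qquad\Delta(w)=2\sigma+d-\frac{2w}r+\frac{w\wedge w_1}{u}.
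\]
The function $P$ is concave, $P(0)>0$, and $P(w_2)\ge0$ by \eqref{eq:H} and the definition of $w_2$. Hence
\begin{equation}\label{eq:P}
P>0\text{ on }[0,w_2),\qquad\Delta(w)=\sigma+(d-w/r)+P(w)>1\text{ on }[0,w_2].
\end{equation}
Let $\alpha=\min_{[0,w_2]}N/\Delta$, so that $\alpha<1/2$. Define $p_1$ and $p_2$ by
\[
\frac1{p_1}=\frac{(2|m|+d)/r+s/u}{2\sigma+d},\qquad\frac1{p_2}=\frac1r\cdot\frac{2|m|+d+w_1/u}{2\sigma+d+w_1/u}.
\]
The difference $1/p_1-1/p_2$ is a positive multiple of $\Delta(w_1)/u$. Thus $p_1<p_2$ if $u<\infty$, and $p_1=p_2$ if $u=\infty$. The derivative of $N/\Delta$ has the sign of $1/p-1/p_1$ on $(0,w_1)$, and the sign of $1/p-1/p_2$ on $(w_1,w_2)$. The minimum is therefore attained at $w_0=0$, $w_1$ and $w_2$, respectively, in the three cases
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}
\dfrac{s}{2\sigma+d}&\text{for }p<p_1\quad\text{(regular zone)},\\[3mm]
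\dfrac{s-d_*(1/r-1/p)}{2\sigma+d-2d_*/r+d_*/u}&\text{for }p_1\le p<p_2\quad\text{(filament zone)},\\[3mm]
\dfrac{s-w_2(1/r-1/p)}{2\sigma+d-2w_2/r+d_*/u}&\text{for }p\ge p_2\quad\text{(sparse zone)}.
\end{cases}
\end{equation}
The minimizer is unique unless $p\in\{p_1,p_2\}$. In these cases $N/\Delta$ is constant on $[0,w_1]$ or on $[w_1,w_2]$, respectively, and
\begin{align}
\alpha&=\frac{s}{2\sigma+d},&\frac1p&=\frac{1-2\alpha}{r}+\frac\alpha u&&\text{if }p=p_1,\label{eq:p1}\\
\alpha&=\frac{s}{2\sigma+d+w_1/u},&\frac1p&=\frac{1-2\alpha}{r}&&\text{if }p=p_2.\label{eq:p2}
\end{align}
Finally, let $\Lambda=1$ if $p<p_2$ and $\Lambda=\log n$ if $p\ge p_2$, and set
\[
\phi_n=\Big(\frac\Lambda n\Big)^\alpha(\log n)^\eta,\qquad
\eta=\begin{cases}\Big(\dfrac1p-\dfrac{1-2\alpha}{q}-\dfrac\alpha u\Big)_+&\text{if }p\in\{p_1,p_2\}\text{ and }p\ne r,\\[2mm] 0&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Upper bound]\label{thm:upper}
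Fix $1\le\nu<\infty$, and take $\kappa$ as in Proposition \ref{prop:oracle}, so that its choice depends only on $\nu,d,m,b$. For every class $\cF$ satisfying \eqref{eq:H} and every $1\le p\le\infty$ such that $\alpha>0$, that is, $s>w_2(1/r-1/p)$, the estimator \eqref{eq:est} satisfies
\[
\sup_{f\in\cF}\big(\Ex\|\fest-\fm\|_p^\nu\big)^{1/\nu}\lesssim\phi_n,
\]
with one exception. If $u=1$, $p=p_2$ and $q>r$ all hold, then $\eta$ is to be replaced by $(1-2\alpha)(1/r-1/q)$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every class $\cF$ satisfying \eqref{eq:H}, every $1\le p\le\infty$ and all large $n$,
\[
\inf_{\widetilde g}\sup_{f\in\cF}\Ex\|\widetilde g-\fm\|_p\gtrsim\phi_n,
\]
where the infimum is over all estimators. In particular, no estimator is uniformly consistent if $\alpha\le0$.
\end{theorem}

\begin{remark}\label{rem:open}
In the exceptional case of Theorem \ref{thm:upper} the two bounds differ by a factor of at most $(\log n)^\alpha$, and we leave the exact power of the logarithm open. In all other cases with $\alpha>0$, the minimax rate is $\phi_n$ and adaptation costs only a constant.
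\end{remark}

\section{Some examples}\label{sec:ex}

\paragraph{Bounded densities.} Let $u=\infty$. The rate does not depend on $\cM$, and the filament zone is empty. With $p_1=r(2\sigma+d)/(2|m|+d)$ and $p<\infty$,
\[
\phi_n=\begin{cases}n^{-\alpha}&\text{if }p<p_1,\\ (\log n/n)^\alpha(\log n)^{(1-r/q)_+/p}&\text{if }p=p_1,\\ (\log n/n)^\alpha&\text{if }p>p_1.\end{cases}
\]
If $\sigma\ge d/r$, then $\alpha$ is the exponent in \eqref{eq:DT}. Taking $\nu=p$, we improve that bound by the factors $(\log n)^{1+\alpha}$, $(\log n)^{1-\eta}$ and $\log n$, respectively, and no further gain is possible. If $\sigma<d/r$, the sparse exponent becomes $(r\sigma/p-|m|)/d$. This is the counterpart for derivatives of an exponent found by \citet{GL}.

\paragraph{One derivative and no other assumption.} Let $d\ge2$, $\cM=\{m\}$ and $u=1$. If $\fm$ lies in a H\"older--Zygmund ball ($r=q=\infty$), then
\[
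\phi_n=\begin{cases}n^{-s/(2\sigma+d)}&\text{if }p\le(2\sigma+d)/s,\\ n^{-(s+(d-1)/p)/(2\sigma+2d-1)}&\text{if }(2\sigma+d)/s<p<\infty,\\ (\log n/n)^{s/(2\sigma+2d-1)}&\text{if }p=\infty.\end{cases}
\]
For densities in a ball of $\cB^\sigma_{\infty,\infty}$ the exponent is $s/(2\sigma+d)$ for every $p$. So a bound on $f$ in $\cB^{s+|m|}_{r,q}$ and a bound on a single derivative in $\cB^s_{r,q}$ define different statistical problems when $d\ge2$.

All three zones occur for $d=2$, $m=(1,0)$, $s=1$ and $r=q=2$. The rate is then $n^{-1/6}$ for $p\le2$, $n^{-(p+2)/(12p)}$ for $2<p<14/5$, and $(\log n/n)^{2/(5p)}$ for $14/5\le p<\infty$.

\paragraph{Several derivatives.} If $\cM$ consists of the first derivatives in $k$ of the coordinates, then $d_*=d-k$. If it consists of the off-diagonal entries of the Hessian, then $d_*=1$.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results on needlets and Besov spaces}

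\begin{proof}[Proof of Lemma \ref{lem:needlet}]
Build $\widetilde\Psi_j$ from a window equal to one on $[1/2,2]$. By \eqref{eq:loc}, the map $g\mapsto(\widetilde\Psi_j*g(\xi_{j,k}))_k$ is bounded on $L^1$ and on $L^\infty$, hence on $L^p$, uniformly in $j$. It sends $\Psi_j*\fm$ to $\theta_j$, which proves the first claim.

By \eqref{eq:loc} again, $S_j$ is uniformly bounded on $L^1$ and on $L^\infty$, so that $(S_jx_j)^{**}\lesssim x_j^{**}$. Therefore $(\sum_jS_jx_j)^{**}\lesssim\sum_jx_j^{**}=(\sum_jx_j^*)^{**}$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
The case $u=\infty$ is immediate, so let $u<\infty$. Let $E_i$ denote integration in the $i$-th variable, and write
\[
f=\sum_{A\subset\{1,\dots,d\}}f_A,\qquad f_A=\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i\,f .
\]
We bound the average of each $f_A$ over a cube $Q_{j,k}$.

Suppose that $A$ is free. Then $f_A$ depends on at most $d_*$ variables, and $\|f_A\|_u\le2^dM$. Its average over $Q_{j,k}$ equals its average over a cylinder of volume at least $y_j=2^{-(j+2)d_*}$, so it is at most $f_A^{**}(y_j)$ in modulus. The sequence $y_j^{1/u}f_A^{**}(y_j)$ is bounded by $\|f_A\|_u$. If $u>1$, then, since $d_*\ge1$,
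\[
\sum_jy_jf_A^{**}(y_j)^u\le2\|f_A^{**}\|_u^u\lesssim1 .
\]

Suppose now that $A$ contains the support of some $m'\in\cM$. Then $f_A=\lambda*D^{m'}f$ with $\lambda=\lambda_1\otimes\dots\otimes\lambda_d$. Here $\lambda_i$ has Fourier coefficients $(2\pi\mathrm i\ell)^{-m_i'}\one\{\ell\ne0\}$ for $i\in A$, and is Lebesgue measure for $i\notin A$. Each $\lambda_i$ is a finite measure. If $m_i'\ge1$, it has a bounded density, namely a multiple of a periodic Bernoulli function. Fixing such an $i$, we get
\[
\|\lambda*g\|_\infty\lesssim\big\|E_i|g|\big\|_\infty
\]
for every bounded $g$. Let $\chi_j=K_j\one_{-Q_{j,0}}$. Applying this inequality to $g=\chi_j$ and to $g=\Psi_l$ gives
\[
\|\chi_j*\lambda*\Psi_l\|_\infty\lesssim2^{(j\wedge l)(d-1)},\qquad\text{while}\qquad\|\chi_j*\lambda*\Psi_l\|_1\lesssim1 .
\]
With $r'$ conjugate to $r$, it follows that
\[
\|\chi_j*f_A\|_\infty\le\sum_l\|\chi_j*\lambda*\Psi_l\|_{r'}\|\Psi_l*D^{m'}f\|_r\lesssim\sum_l2^{(j\wedge l)(d-1)/r-ls}\lesssim(j+1)2^{j((d-1)/r-s)_+}.
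\]
After multiplication by $2^{-jd_*/u}$ the right side is summable in $j$, by \eqref{eq:H}. Summing over $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
It suffices to consider finitely many levels. Since $\beta\ne0$, we have pointwise
\[
\sum_j2^{j\beta}\one\{f_j^u>Y2^{j\beta}\}\lesssim\sup_jf_j^u/Y.
\]
For $u>1$ the claim follows from Doob's inequality.

For $u=1$, give the cube $Q=Q_{j,k}$ the weight $2^{j\beta}|Q|$. We must bound the total weight of the family $\mathcal Q$ of cubes whose weight is less than $Y^{-1}\int_Qf$. If $\beta<0$, the total weight of all descendants of a cube is at most a constant times its own weight, so it suffices to sum over the maximal cubes of $\mathcal Q$. If $\beta>d$, the same holds for the ancestors of a cube, so it suffices to sum over the minimal cubes of $\mathcal Q$. In both cases the selected cubes are disjoint, and their total weight is at most $1/Y$.
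\end{proof}

\subsection{Auxiliary probabilistic results}

Fix $j$ and let $y=\gamma*\sqrt{f_j}$, where the convolution is over the indices $k$. All entries of $y$ are positive. From \eqref{eq:loc},
\begin{equation}\label{eq:moments}
\begin{aligned}
\Ex|D^m\Psi_j(\xi_{j,k}-X_1)|&\lesssim2^{j|m|}(\gamma^2*f_j)_k\le2^{j|m|}y_k^2,\\
\Ex|D^m\Psi_j(\xi_{j,k}-X_1)|^2&\lesssim2^{2j|m|}K_jy_k^2.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Let $Z$ be a sum of independent centered variables bounded by one, with $\operatorname{Var}Z\le V$. We claim that
\begin{equation}\label{eq:bennett}
\big(\Ex(|Z|-e^2\rho)_+^\rho\big)^{1/\rho}\le C\sqrt{\rho V},\qquad\rho\ge2,
\end{equation}
with an absolute constant. If $V\ge\rho$, this follows from the Bernstein bound $(\Ex|Z|^\rho)^{1/\rho}\le C(\sqrt{\rho V}+\rho)$. If $V<\rho$, Bennett's inequality gives, for $x\ge e^2\rho$,
\[
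\Pr(|Z|>x)\le2(eV/x)^x\le2(V/\rho)^{\rho/2}e^{-x}.
\]
Integrating this tail bounds the left side of \eqref{eq:bennett} by $C\rho\sqrt{V/\rho}$, as claimed.

By \eqref{eq:loc} and \eqref{eq:moments}, we can write $z_{j,k}=C\eps_j\delta_jZ$ for such a sum, with $V\lesssim y_k^2/\delta_j^2$. Thus $|z_{j,k}|\le C'\rho\eps_j\delta_j+y_k\zeta_k$, where $\zeta_k\ge0$ and $(\Ex\zeta_k^\rho)^{1/\rho}\lesssim\eps_j\sqrt\rho$. Split $\sqrt{f_j}=h'+h''$, where $h'$ retains the $i$ largest entries. Then
\[
z_j^{**}(v)\le C'\rho\eps_j\delta_j+v^{-1}\|\zeta\cdot(\gamma*h')\|_1+v^{-1/\rho}\|\zeta\cdot(\gamma*h'')\|_\rho .
\]
By the inequalities of Jensen and Young, the expectation of the last two terms is at most a constant times
\[
\eps_j\sqrt\rho\,\big(v^{-1}\|h'\|_1+v^{-1/\rho}\|h''\|_\rho\big)=\eps_j\sqrt\rho\,T_{j,\rho}(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:event}]
We use Talagrand's inequality in the following form \citep[Theorem 4]{Massart}. Let $Z=\max_g|\sum_l(g(Y_l)-\Ex g(Y_l))|$, where the $Y_l$ are independent and $g$ ranges over a finite family with $|g|\le B$ and $\sum_l\operatorname{Var}g(Y_l)\le V$. Then, with probability at least $1-2e^{-x}$ and for an absolute constant $C$,
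\[
\tfrac12\Ex Z-C(\sqrt{Vx}+Bx)\le Z\le2\Ex Z+C(\sqrt{Vx}+Bx).
\]
The variable $Z=niz_j^{**}(v)$ has this form, with $g=\sum_{k\in I}\pm D^m\Psi_j(\xi_{j,k}-\cdot)$ ranging over all signs and all sets $I$ of $i$ indices. By \eqref{eq:loc} and \eqref{eq:moments}, $\|g\|_\infty\lesssim2^{j|m|}K_j$ and $\Ex|g(X_1)|\lesssim2^{j|m|}if_j^{**}(v)$. So we may take $V\lesssim n2^{2j|m|}K_j\,if_j^{**}(v)$. The same applies to $ni\widetilde z_j^{\,**}(v)$, with $Y_l=(X_{2l-1},X_{2l})$. For $x=(\mu+d)t$, the deviation terms for $z_j^{**}(v)$ and $\widetilde z_j^{\,**}(v)$ are at most a constant times
\[
d_{j,i}=\eps_j\big(tf_j^{**}(v)/i\big)^{1/2}+\eps_j\delta_jt/i .
\]
Moreover, $z_j=z'+z''$ and $\widetilde z_j=z'-z''$, where $z'$ and $z''$ are independent, centered and identically distributed. By Jensen's inequality and the triangle inequality, both $\Ex z_j^{**}(v)$ and $\Ex\widetilde z_j^{\,**}(v)$ lie between $\Ex(z')^{**}(v)$ and twice this number. Hence, outside an event of probability at most $4e^{-x}$,
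\begin{equation}\label{eq:compare}
z_j^{**}(v)\lesssim\widetilde z_j^{\,**}(v)+d_{j,i},\qquad\widetilde z_j^{\,**}(v)\lesssim\Ex z_j^{**}(v)+d_{j,i}.
\end{equation}

Next apply Bernstein's inequality to the number of observations in the union of the $i$ most probable cubes, and to the number in each single cube. Each of the bounds
\begin{equation}\label{eq:counts}
f_j^{**}(v)\le2\widehat f_j^{\,**}(v)+C\delta_j^2t/i,\qquad\widehat f_{j,k}\le2f_{j,k}+C\delta_j^2t
\end{equation}
fails with probability at most $e^{-x}$. Since $\sum_{j\le J}K_j\lesssim n^d$, all the inequalities \eqref{eq:compare} and \eqref{eq:counts} hold together with probability at least $1-Cn^{-\mu}$. The first inequalities of the two displays give $z_j^{**}(v)\le C\tau_{j,i}/\kappa$, with $C$ independent of $\kappa$, and we take $\kappa_0=4C$. The second inequalities give the upper bound on $\tau_{j,i}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
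We always have $\|\check\theta_j-\theta_j\|_\infty\lesssim2^{j|m|}K_j$. The norm to be bounded is thus $O(n^{|m|+d})$, and the complement of the event of Lemma \ref{lem:event} contributes $O(1/n)$. We now work on that event, and write $\tau_j(v)=\tau_{j,\lceil K_jv\rceil}$. The two monotonicity properties of the thresholds give $\tau_j(v/2)\le2\tau_j(v)$.

Suppose that the coefficient of rank $i$ is kept, and let $v=i/K_j$. Then
\[
\widehat\theta_j^{\,*}(v)\le\theta_j^*(v/2)+z_j^*(v/2)\le\theta_j^*(v/2)+\tfrac12\tau_j(v)\le\theta_j^*(v/2)+\tfrac12\widehat\theta_j^{\,*}(v).
\]
It follows that $\check\theta_j^{\,*}(v)\le2\theta_j^*(v/2)$ for all $v$. A discarded coefficient of rank $i$ has modulus at most $\tau_{j,i}$, so $(\check\theta_j-\widehat\theta_j)^*\le\tau_j$. Together with $z_j^*\le\tau_j/4$, these two facts yield
\begin{equation}\label{eq:shrink}
(\check\theta_j-\theta_j)^*(v)\le3\min\{\theta_j^*(v/4),\tau_j(v/4)\}.
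\end{equation}

We claim that $\min\{\theta_j^*,\tau_j\}\lesssim e_j$. Since the left side is constant on each interval $((i-1)/K_j,i/K_j]$ and $e_j$ is nonincreasing, it suffices to check this at $v=i/K_j$. By \eqref{eq:moments}, $\theta_j^*\lesssim2^{j|m|}(y^{**})^2\lesssim2^{j|m|}(h_j^{**})^2$. Hence, for every $x>0$,
\[
\min\{\theta_j^*(v),x\eps_j\delta_j\}\le\big(x\eps_j\delta_j\theta_j^*(v)\big)^{1/2}\lesssim\eps_j\sqrt x\,h_j^{**}(v).
\]
Apply this with $x=\rho$ and with $x=t/\sqrt i$ to the two terms containing $\delta_j$ in Lemmas \ref{lem:mean} and \ref{lem:event}. Since $h_j^{**}\le T_{j,\rho}$ and $h_j^{**}\le(f_j^{**})^{1/2}$, the claim follows on taking the infimum over $\rho$.

Lemma \ref{lem:needlet} and \eqref{eq:shrink} now bound the norm by a multiple of $\|\sum_je_j(\cdot/4)\|_p\le4\|\sum_je_j\|_p$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
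Let $f\in\cF$ and $R_j=2^{js}\|\theta_j\|_r$. By Lemma \ref{lem:needlet}, $\|(R_j)_j\|_{\ell^q}\lesssim1$.

\medskip\noindent\textbf{The signal and the truncation error.} We have
\begin{equation}\label{eq:signal}
\theta_j^*(v)\lesssim2^{-js}(v\vee2^{-jw_2})^{-1/r}.
\end{equation}
For $v\ge2^{-jw_2}$ this is Markov's inequality. For smaller $v$, use $\|\theta_j\|_\infty\le K_j^{1/r}\|\theta_j\|_r$ if $w_2=d$. If $w_2<d$, then $u=\infty$ and $w_2=r\sigma$, and we use $\|\theta_j\|_\infty\lesssim2^{j|m|}\|f\|_\infty$.

If $p\le r$, then $\|\theta_j\|_p\le\|\theta_j\|_r$. Otherwise we interpolate between $L^r$ and $L^\infty$. In both cases $\|\theta_j\|_p\lesssim2^{-j\min N}$, and $\min N\ge\alpha$ by \eqref{eq:P}. Hence $\|\sum_{j>J}S_j\theta_j\|_p\lesssim n^{-\alpha}$. By Proposition \ref{prop:oracle}, it remains to bound $\|\sum_{j\le J}e_j\|_p$.

\medskip\noindent\textbf{The noise.} The choice $\rho=2+\log K_j$ gives
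\begin{equation}\label{eq:crude}
\Gamma_j^2\lesssim t\|f_j\|_\infty\le tK_j.
\end{equation}
Since $\alpha<1/2$, the levels $j<c_1t$ contribute $O(n^{-\alpha})$ if $c_1>0$ is small enough. We discard them, so that $j\approx t$ in the rest of the proof.

Let $v_j=2^{-jw_1}$. Put $\rho_0=2u$ if $u<\infty$, and $\rho_0=2$ otherwise. We have $\|h_j\|_{2u}\lesssim1$, and $\|h_j\|_\infty\lesssim v_j^{-1/(2u)}$ by Lemma \ref{lem:structure}. Interpolation gives
\[
T_{j,\rho}(v)\lesssim(v_j/v)^{1/\rho}v_j^{-1/(2u)},\qquad\text{uniformly in }\rho\ge\rho_0.
\]
Take $\rho=\rho_0+\log_+(v_j/v)$, and note that $f_j^{**}(v)\lesssim(v\vee v_j)^{-1/u}$. For $v=2^{-jw}$ with $0\le w\le w_2$, we obtain
\begin{equation}\label{eq:noise}
\Gamma_j'(v)^2\lesssim2^{j(w\wedge w_1)/u}\big(1+j(w-w_1)_+\big),\qquad\Gamma_j''(v)^2\lesssim2^{j(w\wedge w_1)/u}\,j\,2^{-j(d-w)/2}.
\end{equation}
The second bound is at most a constant times the first. Indeed, $j2^{-j(d-w)/2}\lesssim1$ if $w\le d-1/2$, and otherwise $w-w_1\ge1/2$. For $v<2^{-jw_2}$, the inequality \eqref{eq:crude} shows that $\Gamma_j(v)^2$ obeys the first bound with $w=w_2$, because $w_2>w_1$.

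For $0<a<1/2$ we have $e_j\le(\theta_j^*)^{1-2a}(\eps_j\Gamma_j)^{2a}$. Since $\eps_j^2\approx2^{j(2|m|+d)}/n$, the bounds \eqref{eq:signal} and \eqref{eq:noise} give
\begin{equation}\label{eq:master}
v^{1/p}e_j(v)\lesssim n^{-a}\,2^{-j(N-a\Delta)(w)}\big(1+j(w-w_1)_+\big)^a,\qquad v=2^{-jw},\quad0\le w\le w_2.
\end{equation}
The $L^p$-norm of $e_j$ over $(0,2^{-jw_2})$ is also bounded by the right side at $w=w_2$.

\medskip\noindent\textbf{The interior of the three zones.} Let $p\notin\{p_1,p_2\}$. The function $N-\alpha\Delta$ is continuous, piecewise affine and nonnegative, and it vanishes only at $w_0$. So it is at least $2c|w-w_0|$ for some $c>0$. Since $\Delta$ is Lipschitz, for $a=\alpha\pm\epsilon$ with $\epsilon$ small we get
\[
(N-a\Delta)(w)\ge(\alpha-a)\Delta(w_0)+c|w-w_0|.
\]
Also $1+j(w-w_1)_+\lesssim\Lambda(1+j|w-w_0|)$. Integrate the $p$-th power of \eqref{eq:master} with respect to $dv/v$, which corresponds to $j\log2\,dw$, or take the supremum if $p=\infty$. For both signs this yields
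\[
\|e_j\|_p\lesssim\Big(\frac\Lambda n\Big)^\alpha\Big(\frac{\Lambda2^{j\Delta(w_0)}}{n}\Big)^{\pm\epsilon}.
\]
Choosing the better sign for each $j$ and summing two geometric series gives $(\Lambda/n)^\alpha$.

\medskip\noindent\textbf{The boundary $p=p_2$.} Let $B_j=\eps_j(t\|f_j\|_\infty)^{1/2}$. Then $B_{j+1}\ge2B_j$, and $e_j\lesssim\min\{\theta_j^*,B_j\}$ by \eqref{eq:crude}. By \eqref{eq:p2},
\[
B_j^{2\alpha}\approx(tM_j/n)^\alpha\,2^{js(1-2\alpha)}.
\]
If $r=\infty$, then $p=\infty$. Since $M_j\lesssim1$, we get $\sum_j\min\{2^{-js},B_j\}\lesssim(t/n)^\alpha$, as required.

Otherwise $r=(1-2\alpha)p<p<\infty$. Define a function $Y$ of $v$ by $Y^p=\sum_jB_j^{p-r}(\theta_j^*)^r$. Then $\theta_j^*\le Y(Y/B_j)^{p/r-1}$. Use this bound when $B_j>Y$, and the bound $B_j$ otherwise. Both sums are geometric, so $\sum_je_j\lesssim Y$. Consequently,
\[
\Big\|\sum_je_j\Big\|_p\lesssim\Big(\sum_jB_j^{2\alpha p}\|\theta_j\|_r^r\Big)^{1/p}\lesssim\Big(\frac tn\Big)^\alpha\big\|(M_j^\alpha R_j^{1-2\alpha})_{j\le J}\big\|_{\ell^p}.
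\]
If $u>1$, then $(M_j)$ is bounded in $\ell^u$ and $(R_j)$ in $\ell^q$, and H\"older's inequality bounds the last norm by $Ct^\eta$. If $u=1$, we use only $M_j\lesssim1$ and obtain the exponent $(1-2\alpha)(1/r-1/q)_+$. This equals $\eta=0$ when $q\le r$, and it is the exceptional exponent when $q>r$.

\medskip\noindent\textbf{The boundary $p=p_1<p_2$.} Here $u$ and $p$ are finite, and $w_2=d$. We have $e_j\le e_j'+e_j''$, where $e_j'=\min\{\theta_j^*,\eps_j\Gamma_j'\}$ and $e_j''=\min\{\theta_j^*,\eps_j\Gamma_j''\}$.

By \eqref{eq:noise}, the bound \eqref{eq:master} with $a=\alpha$ holds for $e_j''$ with its last factor replaced by $(j2^{-j(d-w)/2})^\alpha$. The function $N-\alpha\Delta$ vanishes only on $[0,w_1]$, so $(N-\alpha\Delta)(w)+\alpha(d-w)/2$ has a positive minimum on $[0,d]$. Thus $\|e_j''\|_p\lesssim n^{-\alpha}2^{-cj}$ for some $c>0$, and these terms contribute $O(n^{-\alpha})$.

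For $e_j'$, take $\rho=4u$ and split the integrals in $T_{j,\rho}(v)$ over the intervals $[2^lv,2^{l+1}v]$. Since $h_j$ is nonincreasing, this gives, for all $v\in(0,1]$,
\begin{equation}\label{eq:dilate}
\Gamma_j'(v)\lesssim T_{j,4u}(v)\le\sum_{l\in\mathbb Z}2^{-|l|/(4u)}h_{j,l}(v),\qquad h_{j,l}(v)=2^{l/(2u)}h_j(2^lv).
\end{equation}
Note that $\|h_{j,l}\|_{2u}\le\sqrt M$. If $r=2u$, then $p=r$ by \eqref{eq:p1}. In this case $\|e_j'\|_p\lesssim\min\{2^{-js},\eps_j\}$, and the sum over $j$ is $O(n^{-\alpha})$, as required.

Suppose that $r\ne2u$. By \eqref{eq:p1}, $p$ lies strictly between $r$ and $2u$. Define
\[
\beta=\frac{\sigma+d/2}{1/r-1/(2u)},\qquad\zeta=\frac\beta p=\frac\beta r-s=\frac{\beta}{2u}+|m|+\frac d2,
\]
where the identities follow from \eqref{eq:p1}. If $u=1$, then $\beta<0$ for $r>2$, and $\beta\ge2\sigma+d$ for $r<2$. So Lemma \ref{lem:weak} applies for every $u$. For $y>0$ let
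\[
\Omega(y)=\sum_j2^{j\beta}\big|\{e_j'>y2^{j\zeta}\}\big|,\qquad\bar R=\|(R_j)_{j\le J}\|_{\ell^r}\lesssim t^{(1/r-1/q)_+}.
\]
Markov's inequality for $\theta_j^*$ gives $\Omega(y)\le(\bar R/y)^r$. If $r=\infty$, this is read as $\Omega(y)=0$ for $y\ge\bar R$.

On the other hand, if $e_j'(v)>y2^{j\zeta}$, then \eqref{eq:dilate} provides an $l$ such that $h_{j,l}(v)>c2^{|l|/(8u)}\sqrt n\,y\,2^{j\beta/(2u)}$. This means that
\[
f_j^*(2^lv)^u>Y_l2^{j\beta},\qquad Y_l=c^{2u}\,2^{-l+|l|/4}(\sqrt n\,y)^{2u}.
\]
The set of such $v$ has measure at most $2^{-l}|\{f_j^u>Y_l2^{j\beta}\}|$. By Lemma \ref{lem:weak},
\[
\Omega(y)\lesssim\sum_l2^{-l}/Y_l\lesssim(\sqrt n\,y)^{-2u}.
\]

Now $e_j'\le\sum_y2y\,2^{j\zeta}\one\{e_j'>y2^{j\zeta}\}$, where $y$ runs over the integer powers of two. As $\zeta\ne0$, a finite sum of distinct terms $2^{j\zeta}$ is comparable to its largest term. Hence $\|\sum_j2^{j\zeta}\one\{e_j'>y2^{j\zeta}\}\|_p^p\lesssim\Omega(y)$, and
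\[
\Big\|\sum_je_j'\Big\|_p\lesssim\sum_yy\min\big\{(\bar R/y)^{r/p},(\sqrt n\,y)^{-2u/p}\big\}\lesssim\bar R^{1-2\alpha}n^{-\alpha}.
\]
In the last step, the exponents $1-r/p$ and $1-2u/p$ have opposite signs. The sum is therefore dominated by its value where the two bounds cross, which is computed from \eqref{eq:p1}. Since $(1-2\alpha)(1/r-1/q)_+=\eta$, again by \eqref{eq:p1}, the proof is complete.
\end{proof}

For the lower bound we place small bumps on top of a tall background annihilated by all the $D^{m'}$. We use Fano's inequality in the following form \citep[Chapter 2]{Tsy}. If $B\ge2$ probability measures all have Kullback--Leibler divergence at most $K$ with respect to a common measure, then every test between them has average error probability at least $1-(K+\log2)/\log B$.

Let $A$ be a free set of cardinality $d_*$ if $u<\infty$, and let $A=\{1,\dots,d\}$ if $u=\infty$.

\begin{lemma}\label{lem:fano}
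Let $\cJ$ be a set of $L$ levels. For $j\in\cJ$, let $V_j$ and $W_j$ be powers of two with $V_j\ge2^{-j|A|}$, $2^{-jd}\le W_j\le V_j/4$ and $\sum_jV_j\le1$. Put $H_j=(LV_j)^{-1/u}$ and $a_j=L^{-1/q}2^{-j\sigma}W_j^{-1/r}$. Suppose that
\begin{equation}\label{eq:admissible}
a_j\lesssim H_j,\qquad n2^{-jd}a_j^2/H_j\lesssim\log(V_j/W_j),\qquad j\in\cJ.
\end{equation}
Then $\inf_{\widetilde g}\sup_{f\in\cF}\Ex\|\widetilde g-\fm\|_p\gtrsim\|(2^{j|m|}a_jW_j^{1/p})_{j\in\cJ}\|_{\ell^p}$.
\end{lemma}

\begin{proof}
Working from the coarsest level to the finest, choose disjoint sets $U_j$ of volume $V_j$. Each $U_j$ is a union of cylinders over dyadic cubes of side $2^{-j}$ in the coordinates of $A$. The function $F=\sum_jH_j\one_{U_j}$ satisfies $\|F\|_u=1$. Fix $c_0\in(0,1/2]$ with $(1+c_0)^2\le M$. Let $\bar f=1+c_0(F-\int F)$ if $u<\infty$, and $\bar f=1$ otherwise. Then $\bar f$ is a density, $\|\bar f\|_u\le1+c_0$, and $\bar f\ge c_0H_j$ on $U_j$. Moreover $D^{m'}\bar f=0$ for all $m'\in\cM$.

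Divide the dyadic cubes of side $2^{-j}$ in $U_j$ into $2^{jd}W_j$ groups $G$, each of $V_j/W_j\ge4$ cubes, and write $j(G)=j$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. Then $D^m\varphi\ne0$. Let $\varphi_Q$ be the copy of $\varphi$, of the same height, translated and dilated to a cube $Q$. For a choice $\omega=(\omega_G)$ of one cube in each group, put
\[
f_\omega=\bar f+c\sum_Ga_{j(G)}\varphi_{\omega_G}.
\]
For small $c$, the first condition in \eqref{eq:admissible} gives $|f_\omega-\bar f|\le c_0\bar f$. So $f_\omega$ is a density and $\|f_\omega\|_u\le M$.

Let $g_j$ be the part of $f_\omega-\bar f$ of level $j$. Its derivatives of any fixed order $k$ have $L^r$-norm at most $Cca_j2^{jk}W_j^{1/r}$. Fix an even integer $k>s$. The bound \eqref{eq:loc} for the window $b(x)/x^k$ shows that $\|\Psi_l*g\|_r\lesssim2^{-lk}\max_{|m''|=k}\|D^{m''}g\|_r$. Together with $\|\Psi_l\|_1\lesssim1$, this gives
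\[
2^{ls}\|\Psi_l*D^{m'}g_j\|_r\lesssim cL^{-1/q}\min\{2^{(l-j)s},2^{(j-l)(k-s)}\},\qquad m'\in\cM.
\]
By Young's inequality, $\|D^{m'}f_\omega\|_{\cB^s_{r,q}}\lesssim c$. Hence $f_\omega\in\cF$ for small $c$.

Let the $\omega_G$ be independent and uniform. Fix a group $G$ of level $j$ and condition on the other choices. Take as reference the density obtained by omitting the bump in $G$, which equals $\bar f$ on the cubes of $G$. Bounding the divergence by the chi-square distance, the divergence of the law of the sample from the reference law is at most
\[
nc^2a_j^22^{-jd}/(c_0H_j)\le\tfrac14\log(V_j/W_j)
\]
for small $c$. By Fano's inequality, every estimator of $\omega_G$ errs with probability at least $1/4$.

On the union of the cubes of $G$, the function $D^mf_\omega$ depends only on $\omega_G$. Its possible values there are at mutual $L^p$-distance at least $2\ell_G$, where
\[
\ell_G=\tfrac12ca_j2^{j|m|-jd/p}\|D^m\varphi\|_p.
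\]
Given $\widetilde g$, let $\widehat\omega_G$ index the nearest of them. Then $\|\widetilde g-D^mf_\omega\|_p\ge\|(\ell_G\one\{\widehat\omega_G\ne\omega_G\})_G\|_{\ell^p}$. By convexity of the norm, the average risk is at least $\frac14\|(\ell_G)_G\|_{\ell^p}$, which is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given a level $j$ and $w\in[0,w_2]$, consider
\begin{equation}\label{eq:VW}
V_j=2^{-\lfloor j(w\wedge w_1)\rfloor},\qquad W_j=\min\{V_j/4,\,2^{-\lfloor jw\rfloor}\}.
\end{equation}
Then $W_j\approx2^{-jw}$. Since $w_1\le d-1$, these numbers have the sizes required by Lemma \ref{lem:fano} when $j\ge2$.

\medskip\noindent\textbf{One level.} Take $L=1$ and $w=w_0$ as in \eqref{eq:alpha}, and choose $j$ with $2^{j\Delta(w)}\approx n/\Lambda$. Then $\log(V_j/W_j)\gtrsim\Lambda$, and
\[
a_j/H_j\approx2^{-jP(w)}\le1,\qquad n2^{-jd}a_j^2/H_j\approx n2^{-j\Delta(w)}\approx\Lambda .
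\]
Lemma \ref{lem:fano} gives a lower bound of order $2^{-jN(w)}\approx(\Lambda/n)^\alpha$. This proves the theorem when $\eta=0$.

\medskip\noindent\textbf{Many levels.} Let $\eta>0$, so that $p\in\{p_1,p_2\}$ and $p\ne r$. Fix a nondegenerate compact interval $I$, contained in $(w_1,w_2)$ if $p=p_2$ and in $(0,w_1)$ otherwise. On $I$ we have $N=\alpha\Delta$. Since $p\ne r$, the function $\Delta$ is affine and nonconstant there. Put $n'=nt^{1/u-2/q}/\Lambda$, and let $\cJ$ be the set of levels $j$ such that
\[
2^{j\Delta(w)}=n'\quad\text{for some }w=w(j)\in I.
\]
For large $n$ we have $L\approx t$, and $j\approx t$ for all $j\in\cJ$.

If $u<\infty$, use \eqref{eq:VW} with $w=w(j)$. The $V_j$ are bounded by a negative power of $n$, so $\sum_jV_j\le1$ for large $n$. If $u=\infty$, take instead for $V_j$ the power of two in $(1/(2L),1/L]$, and keep the formula for $W_j$. In both cases
\[
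W_j\approx2^{-jw},\qquad H_j\approx t^{-1/u}2^{j(w\wedge w_1)/u},\qquad\log(V_j/W_j)\gtrsim\Lambda.
\]
By \eqref{eq:P}, $P$ has a positive minimum on $I$. Hence
\[
a_j/H_j\approx t^{1/u-1/q}2^{-jP(w)}\lesssim1,\qquad n2^{-jd}a_j^2/H_j\approx nt^{1/u-2/q}/n'=\Lambda,
\]
and \eqref{eq:admissible} holds. Finally,
\[
2^{j|m|}a_jW_j^{1/p}\approx t^{-1/q}2^{-jN(w)}=t^{-1/q}(n')^{-\alpha}
\]
for every $j\in\cJ$. Lemma \ref{lem:fano} therefore gives a lower bound of order
\[
t^{1/p-1/q}(n')^{-\alpha}=\Big(\frac\Lambda n\Big)^\alpha t^{1/p-(1-2\alpha)/q-\alpha/u}=\phi_n.\qedhere
\]
\end{proof}

\begin{thebibliography}{}

\bibitem[Abramovich et~al.(2006)]{ABDJ}
Abramovich, F., Benjamini, Y., Donoho, D., and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34:584--653.

\bibitem[Baldi et~al.(2009)]{BKMP}
Baldi, P., Kerkyacharian, G., Marinucci, D., and Picard, D. (2009). Adaptive density estimation for directional data using needlets. \emph{Ann. Statist.}, 37:3362--3395.

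\bibitem[Bennett and Sharpley(1988)]{BS}
Bennett, C. and Sharpley, R. (1988). \emph{Interpolation of Operators}. Academic Press.

\bibitem[Birg\'e(2014)]{Birge}
Birg\'e, L. (2014). Model selection for density estimation with $L_2$-loss. \emph{Probab. Theory Relat. Fields}, 158:533--574.

\bibitem[Bretagnolle and Huber(1979)]{BH}
Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete}, 47:119--137.

\bibitem[Cohen et~al.(2003)]{CDDD}
Cohen, A., Dahmen, W., Daubechies, I., and DeVore, R. (2003). Harmonic analysis of the space BV. \emph{Rev. Mat. Iberoam.}, 19:235--263.

\bibitem[Donoho et~al.(1996)]{DJKP96}
Donoho, D., Johnstone, I., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.}, 24:508--539.

\bibitem[Donoho et~al.(1997)]{DJKP97}
Donoho, D., Johnstone, I., Kerkyacharian, G., and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In \emph{Festschrift for Lucien Le Cam}, pages 183--218. Springer.

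\bibitem[Durastanti and Turchi(2021)]{DT}
Durastanti, C. and Turchi, N. (2021). Nonparametric needlet estimation for partial derivatives of a probability density function on the $d$-torus. arXiv:2104.02427.

\bibitem[Fukunaga and Hostetler(1975)]{FH}
Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. \emph{IEEE Trans. Inform. Theory}, 21:32--40.

\bibitem[Genovese et~al.(2016)]{GPVW}
Genovese, C., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2016). Nonparametric inference for density modes. \emph{J. R. Stat. Soc. B}, 78:99--126.

\bibitem[Gin\'e and Nickl(2010)]{GN}
Gin\'e, E. and Nickl, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. \emph{Bernoulli}, 16:1137--1163.

\bibitem[Goldenshluger and Lepski(2014)]{GL}
Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. \emph{Probab. Theory Relat. Fields}, 159:479--543.

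\bibitem[Juditsky(1997)]{J97}
Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. \emph{Math. Methods Statist.}, 6:1--25.

\bibitem[Juditsky and Lambert-Lacroix(2004)]{JLL}
Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. \emph{Bernoulli}, 10:187--220.

\bibitem[Kerkyacharian and Picard(2000)]{KP}
Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. \emph{Test}, 9:283--344.

\bibitem[Kerkyacharian et~al.(1996)]{KPT}
Kerkyacharian, G., Picard, D., and Tribouley, K. (1996). $L_p$ adaptive density estimation. \emph{Bernoulli}, 2:229--247.

\bibitem[Lacour et~al.(2025)]{LMR}
Lacour, C., Massart, P., and Rivoirard, V. (2025). Is model selection possible for the $\ell_p$-loss? PCO estimation for regression models. arXiv:2504.11217.

\bibitem[Lepski(2015)]{L15}
Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. \emph{Ann. Statist.}, 43:1178--1242.

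\bibitem[Lepski(2016)]{L16}
Lepski, O. (2016). Some new ideas in nonparametric estimation. arXiv:1603.03934.

\bibitem[Liu and Wang(2013)]{LW}
Liu, Y. and Wang, H. (2013). Wavelet estimations for density derivatives. \emph{Sci. China Math.}, 56:483--495.

\bibitem[Massart(2000)]{Massart}
Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.}, 28:863--884.

\bibitem[Narcowich et~al.(2006)]{NPW}
Narcowich, F., Petrushev, P., and Ward, J. (2006). Localized tight frames on spheres. \emph{SIAM J. Math. Anal.}, 38:574--594.

\bibitem[Prakasa~Rao(1996)]{PR}
Prakasa Rao, B. (1996). Nonparametric estimation of the derivatives of a density by the method of wavelets. \emph{Bull. Inform. Cybernet.}, 28:91--100.

\bibitem[Reynaud-Bouret et~al.(2011)]{RRT}
Reynaud-Bouret, P., Rivoirard, V., and Tuleau-Malot, C. (2011). Adaptive density estimation: a curse of support? \emph{J. Statist. Plann. Inference}, 141:115--139.

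\bibitem[Sart(2021)]{Sart}
Sart, M. (2021). Minimax bounds for Besov classes in density estimation. \emph{Electron. J. Stat.}, 15:3184--3216.

\bibitem[Schmeisser and Triebel(1987)]{ST}
Schmeisser, H.-J. and Triebel, H. (1987). \emph{Topics in Fourier Analysis and Function Spaces}. Wiley.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\end{thebibliography}
\end{document}
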